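# Small-Noise Drift and Breakdown of a Minimum Energy Filter for Multirobot Localisation without Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the second-order minimum energy filter for cooperative localisation does when the robots see each other but no landmarks. We consider a sampled-data form of the filter, periodic motion with observable relative poses, isotropic relative position sensors, and correctly modelled Gaussian noise of size $\sigma\to0$. On the scale of $1/\sigma$ steps, the pose error and the rescaled covariance converge to the solution of an explicit differential equation. For almost all periodic odometry covariances, the estimated formation accelerates away from the true one. Its error reaches order one while that of dead reckoning still tends to zero, and right-invariant covariance transport leaves the initial acceleration unchanged. If the odometry noise is nondegenerate and sufficiently large relative to the sensor noise, the limit equation has a finite escape time $T_*$. The filter with its original transport then loses positive definiteness, or makes a correction of fixed size, at step $(T_*+o(1))/\sigma$. Finally, we give a distributable modification that removes both effects on this time scale.

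## 1. Introduction

Robots that lose access to satellite navigation and mapped landmarks can still measure one another. These measurements constrain the shape of the formation, but not its position and orientation in the world. A good filter should let this common *frame* diffuse slowly and report a correspondingly growing covariance.

The joint Extended Kalman Filter (EKF) of Roumeliotis and Bekey (2002) becomes overconfident about the frame. Huang et al. (2009) traced this to a linearised model with too few unobservable directions, following related findings in mapping by Julier and Uhlmann (2001) and Huang and Dissanayake (2007). Barrau and Bonnabel (2015) showed that a right-invariant error restores the missing directions in mapping. Hao et al. (2025) give a general criterion for an EKF to have the correct unobservable subspace. This theory concerns first-order filters.

Minimum energy filters (Mortensen, 1968; Saccon et al., 2016; Zamani and Trumpf, 2019) also use second derivatives of the measurement cost. Henderson, Trumpf and Zamani (2020) derived such a filter on $\mathrm{SE}(3)^n$ using the symmetric Cartan connection, and showed that it can be distributed exactly. Henderson et al. (2021) extended it to inertial sensors. Both papers are motivated by degraded external sensing, but their simulations contain landmarks. To our knowledge, the effect of the second-order term on an unobservable frame has not been determined.

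In this paper, we compute that effect for small noise and periodic motion. The Hessian and gradient of the cost contain the same residual, so their product in the update generally has a nonzero mean. Such correlations are a classical source of small estimation biases (Cox and Snell, 1968). Here the mean is multiplied by a frame covariance that keeps growing, and it acts like a constant force on the estimated formation. Under the assumptions of Section 3, we prove the following.

- The frame error and rescaled covariance have a deterministic limit, with an explicit error bound (Theorem 1).
- The force is nonzero for almost all periodic odometry covariances. Right-invariant transport leaves the force unchanged and always makes the limiting covariance escape in finite time (Theorem 2).
- With the original transport, a finite escape time of the limit is the asymptotic breakdown time of the filter itself (Theorem 3).

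The method is averaging in the sense of Khasminskii (1966), together with a separate argument at the singularity.

Section 2 fixes notation and Section 3 states the problem. Section 4 contains the results and the modified filter. Section 5 works through an example, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

We identify a twist $a=(\omega_a,v_a)\in\mathbb R^6$ with $a^\wedge\in\mathfrak{se}(3)$ and write $\exp a$ for $\exp(a^\wedge)$. Its velocity field is $a(q)=\omega_a\times q+v_a$, and

$$[a,\xi](q)=\omega_a\times\xi(q)-\omega_\xi\times a(q).\tag{1}$$

The adjoint matrices are $\mathrm{Ad}_X$ and $\mathrm{ad}_a$. We have $\operatorname{tr}\mathrm{ad}_a=0$, and $\mathrm{ad}_a\neq0$ when $a\ne0$. Operations on tuples act componentwise. For $y\in\mathbb R^{6(n-1)}$, define matrices $A(a)$ and $K(y)$ by

$$A(a)=I_{n-1}\otimes\mathrm{ad}_a,\qquad K(y)a=A(a)y.$$

We write $\mathbb P_s(M)=\frac12(M+M^\top)$ and $|x|_M^2=x^\top Mx$. To *transform* a covariance $\Sigma$ by a linear map $\Theta$ is to replace it by $\Theta\Sigma\Theta^\top$.

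### 2.2 Asymptotic Notation

Let $\ell=\log(1/\sigma)$. The letter $c$ denotes positive constants independent of $\sigma$ and of the step $k$. A quantity is $O_*(\rho)$ if its norm is at most $c\ell^c\rho$. A statement holds *with high probability* if its probability tends to one as $\sigma\to0$. The Cesàro mean of a sequence is $\langle\,\cdot\,\rangle$.

## 3. Problem Formulation

### 3.1 Kinematics and Measurements

There are $n\ge2$ robots with poses $X_k=(X_{1,k},\dots,X_{n,k})$. Robot $j$ carries a marker $m_j$, whose world position is $q_{j,k}=X_{j,k}m_j$. At step $k\ge1$ the robots obtain odometry and, for pairs $(i,j)$ in a set $\mathcal E_k$, relative measurements:

$$U_k=X_{k-1}^{-1}X_k\exp(\sigma B_k\epsilon_k),\qquad z_{ij,k}=X_{i,k}^{-1}X_{j,k}m_j+\sigma\eta_{ij,k}.$$

Here $B_k=\operatorname{blkdiag}(B_{1,k},\dots,B_{n,k})$, and all $\epsilon_k,\eta_{ij,k}$ are independent standard Gaussian vectors. The filter starts from $\hat X_0=X_0\exp(\sigma B_0\epsilon_0)$ and $\Sigma_0=\sigma^2B_0B_0^\top$. We assume the following throughout.

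**(A1)** The sequences $X_k$ for $k\geq 0$, and $\mathcal E_k,B_k$ for $k\ge1$, are deterministic and have a common period $L$. They and $B_0$ do not depend on $\sigma$. The matrix $B_0$ and at least one of $B_1,\dots,B_L$ are invertible.

**(A2)** If twists $y_1,\dots,y_n$ satisfy $(y_j-y_i)(q_{j,k})=0$ for all $k$ and all $(i,j)\in\mathcal E_k$, then they are equal.

Assumption (A2) is observability of the relative poses. It holds, for example, if the sensing graph is connected and each observer sees its target at three non-collinear positions. Processing simultaneous measurements one at a time is covered by inserting steps with no motion and $B_k=0$.

### 3.2 Filter Equations

Let $r_k(X)$ stack the residuals $X_i^{-1}X_jm_j-z_{ij,k}$, and put $f_k=|r_k|^2/(2\sigma^2)$. This is the robot measurement cost of Henderson et al. (2020) for an isotropic sensor. The propagation step is

$$\hat X_k^-=\hat X_{k-1}U_k,\qquad \Sigma_k^-=\mathrm{Ad}_{U_k}^{-1}\Sigma_{k-1}\mathrm{Ad}_{U_k}^{-\top}+\sigma^2B_kB_k^\top.\tag{2}$$

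Let $\gamma_k$ and $W_k$ be the gradient and Hessian of $\zeta\mapsto f_k(\hat X_k^-\exp\zeta)$ at zero. Thus $W_k$ is the Hessian for the symmetric Cartan connection. The update is

$$P_k^+=(\Sigma_k^-)^{-1}+W_k,\qquad \Sigma_k^+=(P_k^+)^{-1},\qquad \Delta_k=-\Sigma_k^+\gamma_k,\qquad \hat X_k=\hat X_k^-\exp\Delta_k.\tag{3}$$

Finally, $\Sigma_k$ is the transform of $\Sigma_k^+$ by $\mathrm{Ad}_{\exp((\tau-1)\Delta_k)}$, for a fixed $\tau\in[0,1]$. The original filter has $\tau=1$. Right-invariant transport, which keeps the world-frame covariance fixed, is $\tau=0$.

The propagation equation printed in Henderson et al. (2020) has half the adjoint term that corresponds to (2). We use (2) because, without process noise, the value function satisfies $V(X,k)=V(XU_k^{-1},k-1)$, which forces the full term. Section 5 shows that the printed version exhibits the same effects.

### 3.3 Frame Coordinates

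Write an estimate of $X_k$ as

$$\hat X_i=\hat g\exp(\sigma\hat e_i)X_{i,k},\qquad \hat e_1=0.$$

Then $\hat g$ is the frame error and $\hat e=(\hat e_i)_{i\ge2}$ is the scaled relative error. For a perturbation $\hat X\exp\zeta$, set

$$\xi_i=\mathrm{Ad}_{\hat g^{-1}\hat X_i}\zeta_i,\qquad a=\xi_1,\qquad y_i=\xi_i-\xi_1.$$

We call $a$ and $y=(y_i)_{i\ge2}$ *frame coordinates*. In these coordinates we write

$$\Sigma=\begin{bmatrix}\sigma\hat Z&\sigma^2\hat Y^\top\\ \sigma^2\hat Y&\sigma^2\hat C\end{bmatrix}.\tag{4}$$

The problem is to determine $\hat g_k$ and $\hat Z_k$ when $k$ is of order $1/\sigma$.

## 4. Results

### 4.1 The Linearised Filter

The coefficients of the limit come from the Kalman filter linearised about the true trajectory. Let $(\epsilon_k^a,\epsilon_k^y)$ be the frame coordinates of $B_k\epsilon_k$ at $X_k$. Its covariance $Q_k$ has blocks $Q_k^{aa},Q_k^{ya},Q_k^{yy}$. Let $H_k$ be the Jacobian of $r_k$ with respect to $y$ at $X_k$, and put $M_k=H_k^\top H_k$. Then

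$$y^\top M_ky=\sum_{(i,j)\in\mathcal E_k}|(y_j-y_i)(q_{j,k})|^2,\tag{5}$$

so (A2) says that $\langle M_k\rangle\succ0$. Starting from $C_0=Q_0^{yy}$, $Y_0=Q_0^{ya}$ and $e_0=\epsilon_0^y$, define

$$\begin{aligned}
C_k^-&=C_{k-1}+Q_k^{yy},& F_k&=(I+C_k^-M_k)^{-1},& C_k&=F_kC_k^-,\\
Y_k^-&=Y_{k-1}+Q_k^{ya},& Y_k&=F_kY_k^-,\\
e_k^-&=e_{k-1}+\epsilon_k^y,& s_k&=H_k^\top(H_ke_k^--\eta_k),& e_k&=e_k^--C_ks_k.
\end{aligned}$$

Put $\Phi_{k,j}=F_k\cdots F_{j+1}$. Define also the Gaussian matrices $w_k$ and $\mu_k$ by

$$w_ka=-\tfrac12A(a)^\top s_k,\qquad \mu_k=F_k\mu_{k-1}-C_kw_k+\tau K(C_ks_k),\qquad\mu_0=0,\tag{6}$$

and set

$$\mathcal J_k=\mu_{k-1}^\top M_kF_k\mu_{k-1}+2\mathbb P_s(w_k^\top F_k\mu_{k-1})-w_k^\top C_kw_k.$$

The three coefficients of the limit are

$$\bar Q=\big\langle Q_k^{aa}-(Y_k^-)^\top M_kF_kY_k^-\big\rangle,\qquad b^\top a=-\tfrac12\big\langle\operatorname{tr}(A(a)C_k^-M_k)\big\rangle,\qquad J=\langle\mathbb E\mathcal J_k\rangle.\tag{7}$$

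None depends on $\sigma$, and only $J$ depends on $\tau$.

**Lemma 1.** *The matrices $C_k$ and $C_k^{-1}$ are bounded, and $\Phi_{k,j}$ decays exponentially in $k-j$. The sequences averaged in (7) approach periodic sequences exponentially fast, and $\bar Q\succ0$. The $s_k$ are independent, with covariances $\Gamma_k=M_k+M_kC_k^-M_k$, and*

$$C_k\Gamma_k=C_k^-M_k,\qquad C_k\Gamma_kC_k=C_k^--C_k.\tag{8}$$

*Proof.* For a detectable and stabilisable periodic system, the filtering Riccati recursion has a unique periodic positive semidefinite solution. This solution is stabilising and attracts every positive definite initial condition (Bittanti et al., 1988). Assumptions (A1) and (A2) supply these hypotheses. Hence $C_k$ is bounded and $\Phi_{k,j}$ decays exponentially.

Two solutions of the recursion satisfy

$$C_k-C_k'=F_k(C_{k-1}-C_{k-1}')F_k'^\top,\tag{9}$$

so the convergence is exponential. The same then holds for the stable linear recursions for $Y_k$ and the second moments of $\mu_k$. Once per period $C_k^-\succeq Q_k^{yy}\succ0$, and always $C_k^{-1}\preceq C_{k-1}^{-1}+M_k$. This bounds $C_k^{-1}$.

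The identities (8) follow from the definitions. By induction they show that $e_k$ has covariance $C_k$ and is uncorrelated with $s_1,\dots,s_k$. This gives the claims about $s_k$.

Finally, $\bar Q$ is the growth rate of the Kalman covariance of $\sum_{j\le k}\epsilon_j^a$, given measurements that depend only on the $\epsilon_j^y$ and $\eta_j$. Conditioning on all these variables gives $\bar Q\succeq\langle\operatorname{Cov}(\epsilon_k^a\mid\epsilon_k^y)\rangle\succ0$. ∎

Let $x_k$ collect the entries of $\epsilon_k,\eta_k,e_{k-1},s_k,\mu_{k-1}$.

**Lemma 2.** *Fix $T$ and polynomials $\pi_k$ of degree at most two with bounded deterministic coefficients. With high probability, $|\epsilon_0|\le\ell$ and, for all $1\le k\le T/\sigma$,*

$$|x_k|\le\ell,\qquad\Big|\sum_{j=1}^k\big(\pi_j(x_j)-\mathbb E\pi_j(x_j)\big)\Big|\le\ell^2\sqrt k.$$

*Proof.* By Lemma 1, $(x_k)$ is a centred Gaussian sequence with bounded, exponentially decaying covariances. Gaussian tails give the bounds by $\ell$. By Isserlis' formula, the sum has variance at most $ck$.

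A Gaussian polynomial of degree at most two has $L^p$ norm at most $p-1$ times its $L^2$ norm, for $p\ge2$ (Janson, 1997, Chapter 5). Markov's inequality with $p=\ell$ bounds the failure probability for each $k$ by $(c/\ell)^\ell=o(\sigma)$. A union bound completes the proof. ∎

### 4.2 The Limiting Motion

We first express one filter step in frame coordinates.

**Lemma 3.** *Suppose that $x_k$ and $\hat e_{k-1}$ are $O_*(1)$.*

*(i) Propagation gives $\hat g^-=\hat g_{k-1}\exp(\sigma\epsilon_k^a)$ and $\hat e^-=\hat e_{k-1}+\epsilon_k^y+O_*(\sigma)$. It transforms the covariance by $\mathrm{Ad}_{\exp(-\sigma\epsilon_k^a)}$, acting on $a$ and on each $y_i$. It then adds a positive semidefinite matrix $\sigma^2(Q_k+O_*(\sigma))$.*

*(ii) The gradient and Hessian are*

$$\gamma_k=\begin{bmatrix}0\\ \hat s/\sigma\end{bmatrix},\qquad W_k=\begin{bmatrix}0&\hat w^\top/\sigma\\ \hat w/\sigma&\hat M/\sigma^2\end{bmatrix},\qquad \hat wa=-\tfrac12A(a)^\top\hat s,$$

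*where $\hat s=H_k^\top(H_k\hat e^--\eta_k)+O_*(\sigma)$ and $\hat M=M_k+O_*(\sigma)$.*

*(iii) If $\Delta_k$ has frame coordinates $(\Delta^a,\Delta^y)$, then $\hat g_k=\hat g^-\exp\Delta^a$ and*

$$\exp(\sigma\hat e_{i,k})=\exp(-\Delta^a)\exp(\Delta^a+\Delta_i^y)\exp(\sigma\hat e_i^-).$$

*In the new coordinates, $\Sigma_k$ is the transform of $\Sigma_k^+$ by*

$$\xi_i\mapsto\mathrm{Ad}_{\exp(-\Delta^a)\exp(\tau(\Delta^a+\Delta_i^y))}\,\xi_i.$$

*Proof.* We have

$$\hat X_i^-=\hat g_{k-1}\exp(\sigma\hat e_{i,k-1})\exp(\sigma\epsilon_k^a+\sigma\epsilon_{i,k}^y)X_{i,k}.$$

Taking $i=1$ gives $\hat g^-$, and expanding the exponentials gives $\hat e^-$. The covariance statement in (i) follows from (2) and $\mathrm{Ad}_{\hat X_k^-}\mathrm{Ad}_{U_k}^{-1}=\mathrm{Ad}_{\hat X_{k-1}}$.

Put $\tilde X_i=(\hat g^-)^{-1}\hat X_i^-$, so that $\hat X_i^-\exp\zeta_i=\hat g^-\exp(a+y_i)\tilde X_i$. Applying this with $\zeta=\Delta_k$ and with $\zeta=\tau\Delta_k$ proves (iii).

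For (ii), let $\varphi(y)=f_k((\exp(y_i)\tilde X_i)_i)$. At $y=0$, the residual is $\sigma(H_k\hat e^--\eta_k)+O_*(\sigma^2)$, its Jacobian is $H_k+O_*(\sigma)$, and its second derivatives are bounded. Hence $\varphi$ has gradient $\hat s/\sigma$ and Hessian $\hat M/\sigma^2$ of the stated form.

The cost is invariant under a common left translation. Also, up to cubic terms,

$$\log\big(\exp(-a)\exp(a+y_i)\big)=y_i-\tfrac12[a,y_i].$$

Thus $f_k(\hat X^-\exp\zeta)$ agrees to second order with $\varphi(y-\frac12A(a)y)$, which proves (ii). ∎

The frame block of $W_k$ vanishes, as symmetry requires, but the mixed block $\hat w$ does not. This block causes the drift.

**Theorem 1.** *Assume (A1) and (A2). Let $[0,T_*)$ be the maximal interval of existence of the solution of*

$$\dot Z=\bar Q-ZJZ-2(1-\tau)\mathbb P_s(\mathrm{ad}_{Zb}Z),\qquad \dot g=g\,(Zb)^\wedge,\qquad Z(0)=0,\quad g(0)=I.\tag{10}$$

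*Fix $T<T_*$. With high probability, for all $1\le k\le T/\sigma$ and all $i$, we have $P_k^+\succ0$, $\Delta_k=O_*(\sigma)$, $\hat e_k=e_k+O_*(\sigma)$, and*

$$\hat X_{i,k}X_{i,k}^{-1}=g(\sigma k)+O_*(\sigma\sqrt k),\qquad\hat Z_k=Z(\sigma k)+O_*(\sigma\sqrt k).$$

*Proof.* We work on the event of Lemma 2 for the finitely many polynomial sequences that occur below. Choose $c_0>1+\max_{[0,T]}(|Z|+|g|)$. We argue up to and including the first step at which one of the bounds

$$|\hat Z|,|\hat g|\le c_0,\qquad|\hat C-C|\le\sigma^{1/2},\qquad|\hat e-e|\le1,\qquad|\hat Y-Y-\mu\hat Z|\le1\tag{11}$$

fails. Initially, $\hat Z$, $\hat g-I$ and the three differences in (11) are $O_*(\sigma)$.

*One step.* Write $\hat Z$ for $\hat Z_{k-1}$. Lemma 3(i) gives

$$\begin{aligned}
\hat Z^-&=\hat Z+\sigma\big(Q_k^{aa}-2\mathbb P_s(\mathrm{ad}_{\epsilon_k^a}\hat Z)\big)+O_*(\sigma^2),\\
\hat Y^-&=\hat Y_{k-1}+Q_k^{ya}+O_*(\sigma),\qquad\hat C^-=\hat C_{k-1}+Q_k^{yy}+O_*(\sigma).
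\end{aligned}$$

By Lemma 3(ii),

$$\Sigma^-W_k=\begin{bmatrix}\sigma(\hat Y^-)^\top\hat w&\hat Z^-\hat w^\top+(\hat Y^-)^\top\hat M\\ \sigma\hat C^-\hat w&\hat C^-\hat M+\sigma\hat Y^-\hat w^\top\end{bmatrix}.$$

For $0\le\theta\le1$, the matrix $I+\theta\Sigma^-W_k$ is therefore within $O_*(\sigma)$ of a block triangular matrix whose inverse is $O_*(1)$. It is invertible for every such $\theta$, so $P_k^+\succ0$ by continuity.

Put $\hat F=(I+\hat C^-M_k)^{-1}$. The blocks of $(I+\Sigma^-W_k)\Sigma^+=\Sigma^-$ show that $\hat Z^+,\hat Y^+,\hat C^+$ are $O_*(1)$, and then that

$$\begin{aligned}
\hat C^+&=\hat F\hat C^-+O_*(\sigma),\qquad\hat Y^+=\hat F\hat Y^--\hat C^+\hat w\hat Z+O_*(\sigma),\\
\hat Z^+&=\hat Z^--\sigma\Big[(\hat Y^-)^\top\hat w\hat Z+\big(\hat Z\hat w^\top+(\hat Y^-)^\top M_k\big)\hat Y^+\Big]+O_*(\sigma^2).
\end{aligned}$$

The correction is $\Delta^a=\sigma\hat\alpha$ and $\Delta^y=-\sigma\hat C^+\hat s$, where $\hat\alpha=-(\hat Y^+)^\top\hat s$. The map in Lemma 3(iii) is then

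$$a\mapsto\mathrm{Ad}_{\exp(\sigma(\tau-1)\hat\alpha)}a,\qquad y\mapsto(I+O_*(\sigma))y+\big(\sigma\tau K(\hat C^+\hat s)+O_*(\sigma^2)\big)a.$$

Consequently,

$$\begin{aligned}
\hat C_k&=\hat C^++O_*(\sigma),&\hat Y_k&=\hat Y^++\tau K(\hat C^+\hat s)\hat Z+O_*(\sigma),\\
\hat e_k&=\hat e^--\hat C^+\hat s+O_*(\sigma),&\hat Z_k&=\hat Z^++2\sigma(\tau-1)\mathbb P_s(\mathrm{ad}_{\hat\alpha}\hat Z)+O_*(\sigma^2).
\end{aligned}$$

*Fast variables.* By (9) and (11),

$$\hat C_k-C_k=F_k(\hat C_{k-1}-C_{k-1})F_k^\top+O_*(\sigma).$$

Exponential stability makes this difference $O_*(\sigma)$. Since $I-C_kM_k=F_k$, we next obtain $\hat e_k-e_k=F_k(\hat e_{k-1}-e_{k-1})+O_*(\sigma)$. So this difference is also $O_*(\sigma)$, and $\hat s=s_k+O_*(\sigma)$.

By (6) and $\hat Z_k-\hat Z_{k-1}=O_*(\sigma)$, the last difference in (11) obeys the same stable recursion. Hence

$$\hat C_k=C_k+O_*(\sigma),\qquad\hat e_k=e_k+O_*(\sigma),\qquad\hat Y_k=Y_k+\mu_k\hat Z_k+O_*(\sigma).\tag{12}$$

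*Slow variables.* For symmetric $Z$, put $\mathcal Y=Y_k^-+\mu_{k-1}Z$ and

$$\begin{aligned}
\alpha_k(Z)&=-(F_k\mathcal Y-C_kw_kZ)^\top s_k,\\
\Psi_k(Z)&=Q_k^{aa}-\mathcal Y^\top M_kF_k\mathcal Y-2\mathbb P_s(Zw_k^\top F_k\mathcal Y)+Zw_k^\top C_kw_kZ\\
&\qquad+2\mathbb P_s\big(\mathrm{ad}_{(\tau-1)\alpha_k(Z)-\epsilon_k^a}Z\big).
\end{aligned}$$

Substituting (12) and using $I-M_kC_k=F_k^\top$ gives

$$\begin{aligned}
\hat Z_k&=\hat Z_{k-1}+\sigma\Psi_k(\hat Z_{k-1})+O_*(\sigma^2),\\
\hat g_k&=\hat g_{k-1}+\sigma\hat g_{k-1}\big(\epsilon_k^a+\alpha_k(\hat Z_{k-1})\big)^\wedge+O_*(\sigma^2).
\end{aligned}\tag{13}$$

The variables $s_k$ and $\mu_{k-1}$ are centred and independent. By (8),

$$\mathbb E[a^\top w_k^\top C_ks_k]=-\tfrac12\operatorname{tr}(A(a)C_k\Gamma_k)=-\tfrac12\operatorname{tr}(A(a)C_k^-M_k).$$

For fixed $Z$, it follows that $\langle\mathbb E\alpha_k(Z)\rangle=Zb$, and that $\langle\mathbb E\Psi_k(Z)\rangle$ is the right side of the first equation in (10).

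*Averaging.* Entrywise, the difference between the vector fields in (13) and (10) is a finite sum of terms $\phi(Z,g)\beta_k$. Here $\phi$ is a monomial, and $\beta_k=\pi_k(x_k)-\langle\mathbb E\pi_k(x_k)\rangle$ with $\deg\pi_k\le2$.

By Lemmas 1 and 2, the partial sums of $\beta_k$ are $O_*(\sqrt k)$. The sequence $\phi(\hat Z_k,\hat g_k)$ has increments $O_*(\sigma)$, so its total variation over $T/\sigma$ steps is $O_*(1)$. Summation by parts gives

$$\sigma\sum_{j\le k}\phi(\hat Z_{j-1},\hat g_{j-1})\beta_j=O_*(\sigma\sqrt k).$$

The remainders in (13) and the Euler discretisation error of (10) total $O_*(\sigma^2k)$, which is smaller. The vector field (10) has a Lipschitz constant independent of $\sigma$ on $\{|Z|,|g|\le c_0\}$. Gronwall's inequality now yields

$$|\hat Z_k-Z(\sigma k)|+|\hat g_k-g(\sigma k)|=O_*(\sigma\sqrt k).$$

Together with (12), this shows that no bound in (11) fails for small $\sigma$, and the theorem follows. ∎

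Near zero, (10) gives

$$g(t)=I+\tfrac12t^2(\bar Qb)^\wedge+O(t^4).\tag{14}$$

The estimated formation therefore starts to move like a rigid body with inertia $\bar Q^{-1}$ under a constant wrench $b$.

The dead reckoning error is a product of independent increments. The same summation by parts shows that it is $I+O_*(\sigma\sqrt k)$. If $b\ne0$, then for each $\varepsilon>0$ and small fixed $t_0$, the filter is worse than dead reckoning by a diverging factor throughout $\sigma^{-2/3-\varepsilon}\le k\le t_0/\sigma$. Its relative errors meanwhile agree to leading order with those of the linearised filter.

### 4.3 Drift and Finite Escape

**Theorem 2.** *Assume (A1) and (A2).*

*(a) Fix the trajectory and the measurement schedule. Then $b\ne0$ for all positive definite odometry covariances $(B_{i,k}B_{i,k}^\top)_{i\le n,\,1\le k\le L}$ outside a proper analytic subset.*

*(b) If $\tau=0$, then $J\prec0$. For any $\tau$, if all $B_k$ are invertible and are replaced by $\beta B_k$, then $J\prec0$ for all sufficiently large $\beta$.*

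*(c) If $J\prec0$, then $T_*<\infty$. For $\tau=1$, the time $T_*$ is finite exactly when the least eigenvalue $-\lambda$ of $\bar Q^{1/2}J\bar Q^{1/2}$ is negative, and then*

$$T_*=\frac{\pi}{2\sqrt\lambda}.$$

*Proof.* By Lemma 1, we may evaluate (7) on the periodic Riccati solution.

(a) This solution is a fixed point of the one-period Riccati map, whose derivative has spectral radius less than one by (9). By the implicit function theorem, $b$ is analytic on the connected set of positive definite covariances. It suffices to find one point where $b\ne0$.

Choose $o\in\mathbb R^3$ whose first coordinate is smaller than that of every $q_{j,k}$. Let $\xi$ be the twist with $\xi(q)=(0,0,1)\times(q-o)$. Give every robot the world-frame odometry covariance $\varepsilon I$, and add $\xi\xi^\top$ for robot 2. As $\varepsilon\downarrow0$, the periodic solution decreases to a periodic solution for $Q_k^{yy}=\hat\xi\hat\xi^\top$, where $\hat\xi=(\xi,0,\dots,0)$.

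For this limit and any $u\perp\hat\xi$,

$$u^\top C_ku=u^\top C_{k-1}u-|H_kC_k^-u|^2_{(I+H_kC_k^-H_k^\top)^{-1}}.$$

Periodicity forces $H_kC_k^-u=0$, so $C_ku=C_k^-u=C_{k-1}u$. This constant vector lies in every $\ker H_k$ and vanishes by (A2). Hence $C_k^-=\kappa_k\hat\xi\hat\xi^\top$ with $\kappa_k\ge1$.

Let $a$ be the unit translation along the first axis. By (1), $\xi(q)\cdot[a,\xi](q)=-(q-o)_1$. By (5) and (7), $b^\top a$ tends to

$$\frac12\Big\langle\kappa_k\sum_{(i,j)\in\mathcal E_k,\ 2\in\{i,j\}}(q_{j,k}-o)_1\Big\rangle.$$

This is positive, because (A2) requires robot 2 to take part in some measurement.

(b) Fix $a\ne0$ and write $A=A(a)$. Put $\Pi_k=\sum_{l>k}\Phi_{l-1,k}^\top M_lF_l\Phi_{l-1,k}$. Expanding (6) and using the independence of the $s_k$ gives

$$a^\top Ja=\Big\langle\mathbb E\Big[\big|\tfrac12C_kA^\top s_k+\tau AC_ks_k\big|^2_{\Pi_k}-\tfrac14|A^\top s_k|^2_{C_k}\Big]\Big\rangle.\tag{15}$$

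As in Kalman smoothing, we iterate the identity $(C_l^-)^{-1}=M_lF_l+F_l^\top C_l^{-1}F_l$ to obtain

$$(C_{k+1}^-)^{-1}=\Pi_k+\sum_{l>k}\Phi_{l,k}^\top\big(C_l^{-1}-(C_{l+1}^-)^{-1}\big)\Phi_{l,k}.$$

Each summand is positive semidefinite, and some are positive definite by (A1). Therefore

$$\Pi_k\prec(C_k+Q_{k+1}^{yy})^{-1}\preceq C_k^{-1}.\tag{16}$$

For $\tau=0$, (15) and (16) give $a^\top Ja\le-c\operatorname{tr}(A^\top\langle\Gamma_k\rangle A)$. This is negative because $\Gamma_k\succeq M_k$ and $A\neq0$.

For the second claim, take $\beta\ge1$, with constants independent of $\beta$. The Riccati recursion is increasing in the process noise, so $C_k\succeq c^{-1}I$. The sequence $C_k/\beta^2$ solves the recursion with the original process noise and measurement information $\beta^2M_k\succeq M_k$, so $C_k\preceq c\beta^2I$. Also, $Q_k^{yy}\succeq c^{-1}\beta^2I$.

By (16), $\Pi_k\preceq c\beta^{-2}I$ and $\Pi_k\preceq\vartheta C_k^{-1}$ for a fixed $\vartheta<1$. By (8), $\mathbb E|AC_ks_k|_{\Pi_k}^2\le c|a|^2$. Applying $|x+y|^2\le\vartheta^{-1/2}|x|^2+c|y|^2$ in (15) yields

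$$a^\top Ja\le c|a|^2-\tfrac14(1-\sqrt\vartheta)\big\langle\mathbb E|A^\top s_k|_{C_k}^2\big\rangle.$$

Since $\Gamma_k\succeq c^{-1}\beta^2M_k^2$ and $\langle M_k^2\rangle\succ0$, the last average is at least $c^{-1}\beta^2|a|^2$. The claim follows.

(c) Along its solution, the equation for $Z$ has the form $\dot Z=\bar Q+N(t)Z+ZN(t)^\top$. Hence $Z(t)\succ0$ for $t>0$. If $J\prec0$, then $\operatorname{tr}\mathrm{ad}_{Zb}=0$ and the arithmetic–geometric mean inequality give

$$\frac{d}{dt}\log\det Z=\operatorname{tr}(Z^{-1}\bar Q)-\operatorname{tr}(JZ)\ge6\big(\det(-J)\det Z\big)^{1/6}.$$

So the positive function $(\det Z)^{-1/6}$ decreases at rate at least $\det(-J)^{1/6}$, and $T_*<\infty$.

For $\tau=1$, the matrix $\bar Q^{-1/2}Z\bar Q^{-1/2}$ is diagonal in an eigenbasis of $\bar Q^{1/2}J\bar Q^{1/2}$. The entry for an eigenvalue $j$ solves $\dot z=1-jz^2$ with $z(0)=0$. It exists for all time if $j\ge0$, and equals $\tan(\sqrt{-j}\,t)/\sqrt{-j}$ if $j<0$. ∎

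### 4.4 The Breakdown Time

Escape of the limit does not by itself imply failure of the filter, because the expansions above cease to hold near $T_*$. Define

$$k_\delta=\min\{k:\ P_k^+\not\succ0\ \text{ or }\ |\Delta_k|>\delta\}.$$

The threshold $\delta$ stays fixed as $\sigma\to0$, whereas ordinary corrections have size $O_*(\sigma)$.

**Theorem 3.** *Assume (A1) and (A2), let $\tau=1$, and suppose that $J$ has a negative eigenvalue. There is $\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0]$,*

$$\sigma k_\delta\longrightarrow T_*=\frac{\pi}{2\sqrt\lambda}\quad\text{in probability as }\sigma\to0.$$

*Proof.* By the proof of Theorem 2(c), $\Lambda(t)=Z(t)^{-1}$ extends smoothly through $T_*$. Moreover, there is a vector $u$ with

$$\Lambda(T_*)u=0,\qquad u^\top Ju=-\lambda,\qquad u^\top\Lambda(T_*-h)u=\lambda h+O(h^3).$$

Fix a small $h>0$, and put $k_0=\lfloor(T_*-h)/\sigma\rfloor$ and $k_1=\lfloor(T_*+h)/\sigma\rfloor$. Theorem 1 gives $k_\delta>k_0$ with high probability. On its event and that of Lemma 2, we suppose $k_\delta>k_1$ and derive a contradiction. Below, $c$ and $O(\cdot)$ are independent of $h$ and $\delta$, while $O_*$ and $o(1)$ may depend on them.

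*Information coordinates.* Write the quadratic form of $\Sigma_k^{-1}$ as

$$a^\top S_ka+|y/\sigma-\hat\mu_ka|^2_{G_k^{-1}}.\tag{17}$$

In terms of (4), $S=(\sigma\hat Z)^{-1}$, $\hat\mu=\hat Y\hat Z^{-1}$ and $G=\hat C-\sigma\hat Y\hat Z^{-1}\hat Y^\top$. Set

$$\Lambda_k=\sigma S_k,\qquad\tilde e_k=\hat e_k-e_k,\qquad\tilde\mu_k=\hat\mu_k-\mu_k,\qquad\psi_k=1+|x_k|+|\tilde e_{k-1}|+|\tilde\mu_{k-1}|.$$

At step $k_0$, Theorem 1 and (12) give

$$\Lambda_{k_0}=\Lambda(T_*-h)+o(1),\qquad\tilde\mu_{k_0}=O(1),\qquad |\tilde e_{k_0}|+|G_{k_0}-C_{k_0}|=O_*(\sigma).$$

We argue up to $k_1$, or up to and including the first failure of

$$|\Lambda_k|\le|\Lambda(T_*)|+1,\qquad|G_k-C_k|\le\sigma^{1/2},\qquad|\tilde e_k|+|\tilde\mu_k|\le\ell^2.\tag{18}$$

*Propagation.* The transformation in Lemma 3(i) changes $\hat\mu$ and $G$ by $O_*(\sigma)$. It changes $S$ by $O(\psi_k)$, and $u^\top Su$ by $O(\psi_k|\Lambda_{k-1}u|)+O_*(\sigma)$.

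Adding the noise covariance decreases $S$ in the semidefinite order, by a matrix of size $O(\sigma^2|S|^2)=O(1)$. In (17), $\hat\mu$ is the regression matrix of $y/\sigma$ on $a$, and $G$ is the residual covariance. Recomputing this regression gives

$$\hat\mu^-=\hat\mu_{k-1}+Q_k^{ya}\Lambda_{k-1}+O_*(\sigma),\qquad G^-=G_{k-1}+Q_k^{yy}+O_*(\sigma).$$

*Update.* Add $W_k$ to (17) and complete the square. With $\tilde F=(I+G^-\hat M)^{-1}$, this gives exactly

$$\begin{aligned}
G^+&=\tilde FG^-,\qquad\hat\mu^+=\tilde F\hat\mu^--G^+\hat w,\qquad\Delta^y=\sigma(\hat\mu^+\Delta^a-G^+\hat s),\\
S^+&=S^-+(\hat\mu^-)^\top\hat M\tilde F\hat\mu^-+2\mathbb P_s(\hat w^\top\tilde F\hat\mu^-)-\hat w^\top G^+\hat w.
\end{aligned}$$

By supposition, $|\Delta^a|\le c\delta$. Hence $\exp(-\Delta^a)\exp(\Delta^a+\Delta_i^y)=\exp(\sigma d_i)$, where $d=-G^+\hat s+O(\delta\psi_k)$.

Since $\tau=1$, the map in Lemma 3(iii) is $\xi_i\mapsto\mathrm{Ad}_{\exp(\sigma d_i)}\xi_i$, which fixes $a$. Thus $S_k=S^+$. Up to $O_*(\sigma)$, we also have

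$$G_k=G^+,\qquad\hat e_k=\hat e^-+d,\qquad\hat\mu_k=\hat\mu^+-K(d).$$

As before, (9) gives $G_k=C_k+O_*(\sigma)$. Substituting $\hat s=s_k+M_k\tilde e_{k-1}+O_*(\sigma)$, we obtain

$$\begin{aligned}
\tilde e_k&=F_k\tilde e_{k-1}+O(\delta\psi_k),\\
\tilde\mu_k&=F_k(\tilde\mu_{k-1}+Q_k^{ya}\Lambda_{k-1})+O(|\tilde e_{k-1}|+\delta\psi_k).
\end{aligned}\tag{19}$$

We also obtain $S_k-S_{k-1}=O(\psi_k^2)$ and

$$u^\top(S_k-S_{k-1})u\le u^\top\mathcal J_ku+c\psi_k\big(|\tilde e_{k-1}|+|\tilde\mu_{k-1}u|+|\Lambda_{k-1}u|\big)+O_*(\sigma).\tag{20}$$

None of these estimates requires a bound on $S_k^{-1}$.

*Summation.* Let $\|\cdot\|$ be either the supremum norm or the norm $\|\cdot\|_2=(\sigma\sum_k|\cdot|^2)^{1/2}$ on the steps under consideration. Convolution with a geometric sequence is bounded in both norms. So (19) gives

$$\|\tilde e\|\le c\delta\|\psi\|,\qquad\|\tilde\mu\|\le c\|1\|+c\delta\|\psi\|.$$

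For small $\delta$, it follows that $\|\psi\|\le c\,\|1+|x|\,\|$. Lemma 2 then gives $\|\psi\|_\infty\le c\ell$ and $\|\psi\|_2^2\le ch+o(1)$.

In particular, $|\Lambda_k-\Lambda(T_*)|\le ch+o(1)$. For small $h$, no bound in (18) fails, and $|\Lambda_ku|\le ch+o(1)$. Applying the second line of (19) to $u$ now gives

$$\|\tilde e\|_2+\|\tilde\mu u\|_2+\|\Lambda u\|_2\le c(\delta+h)\sqrt h+o(1).$$

By Lemmas 1 and 2, $\sigma\sum_{k_0<k\le k_1}u^\top\mathcal J_ku=-2\lambda h+o(1)$. Summing (20) and applying the Cauchy–Schwarz inequality yields

$$u^\top\Lambda_{k_1}u\le-\lambda h+ch(\delta+h)+o(1).$$

This is negative when $\delta$ and $h$ are below fixed thresholds and $\sigma$ is small. That contradicts $\Sigma_{k_1}\succ0$. Hence $k_0<k_\delta\le k_1$ with high probability, for every small $h$. ∎

### 4.5 A Modified Update

Following the principle behind observability-constrained and invariant EKFs, we can remove $\hat w$ by taking each Hessian on the relative pose. For a measurement $(i,j)$, let $W^{ij}$ be the $6\times6$ Hessian of its cost with respect to $\zeta_j$ alone. Define

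$$D_{ij}\zeta=\zeta_j-\mathrm{Ad}_{(\hat X_j^-)^{-1}\hat X_i^-}\zeta_i,\qquad W_k^{\rm rel}=\sum_{(i,j)\in\mathcal E_k}D_{ij}^\top W^{ij}D_{ij}.$$

**Corollary 1.** *Assume (A1) and (A2), replace $W_k$ by $W_k^{\rm rel}$, and take $\tau=0$. Then the conclusions of Theorem 1 hold for every finite $T$, with $g(t)=I$ and $Z(t)=t\bar Q$.*

*Proof.* In frame coordinates, $D_{ij}\zeta=\mathrm{Ad}_{\tilde X_j}^{-1}(y_j-y_i)$. Lemma 3(ii) therefore holds with $\hat w=0$ and $\hat M=M_k+O_*(\sigma)$. The proof of Theorem 1 applies with $w_k=0$. Then $\mu_k=0$ by (6), so $\mathbb E\alpha_k=0$ and $\langle\mathbb E\Psi_k\rangle=\bar Q$. ∎

Each summand of $W_k^{\rm rel}$ involves only two robots and has rank at most six. The transport is block diagonal. The decoupling of Henderson et al. (2020) therefore still applies, provided the corrections are shared with all robots.

## 5. Example

Consider parked robots at positions $p_i$, with $B_{i,k}=\beta I_6$. At every step they process the same set $\mathcal E$ of measurements, which satisfies (A2).

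### 5.1 The Wrench on a Parked Formation

In steady state, $Y^-=C^-(Q^{yy})^{-1}Q^{ya}$ and $C^-MFC^-=Q^{yy}$. Thus $\bar Q$ is the Schur complement of $Q^{yy}$ in $Q$, which gives

$$a^\top\bar Q^{-1}a=\beta^{-2}\sum_i\big(|\omega_a|^2+|a(p_i)|^2\big).$$

Since $C\preceq M^{-1}$, we have $C^-=Q^{yy}+O(1)$ as $\beta\to\infty$. For the world-frame odometry noise $\xi_i$ of robot $i$, (1) gives

$$\mathbb E\big[\xi_i(q)\cdot[a,\xi_i](q)\big]=-2\beta^2\,a(q)\cdot(q-p_i).$$

By (5) and (7),

$$b^\top a=\beta^2\sum_{(i,j)\in\mathcal E}a(q_j)\cdot(2q_j-p_i-p_j)+O(|a|).\tag{21}$$

To leading order, each measurement applies a force at the observed marker. For centred markers, this force points along the line of sight.

Now let $n\ge3$ non-collinear robots all observe one another, with each marker on a mast at $q_j=p_j+m$, where $m\ne0$. The terms $a(q_j)\cdot(q_j-q_i)$ in (21) cancel in pairs. Since $a(q_j)\cdot m=a(p_j)\cdot m$, we obtain

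$$\bar Qb=2(n-1)\beta^4\,(0,m)+O(\beta^2).$$

For large fixed $\beta$, (14) shows that the estimated formation rises along the masts, although no robot moves. By Theorems 2 and 3, the filter with $\tau=1$ then breaks down after $(T_*+o(1))/\sigma$ steps.

### 5.2 The Printed Propagation Equation

For parked robots, the printed equation discussed in Section 3.2 replaces $\mathrm{Ad}_{U_k}^{-1}$ in (2) by $\mathrm{Ad}_{\exp(-\sigma B_k\epsilon_k/2)}$. The transformation in Lemma 3(i) becomes

$$\xi_i\mapsto\xi_i+\tfrac\sigma2[\epsilon_{i,k}^y-\epsilon_k^a,\xi_i]+O_*(\sigma^2)\xi_i.$$

This has two effects on the proofs of Theorems 1 and 3. It halves the centred term $\epsilon_k^a$ in $\Psi_k$. It also replaces $\mu_{k-1}$ in (6), $\mathcal J_k$ and $\mathcal Y$ by the Gaussian matrix $\mu_k^-$, where

$$\mu_k^-a=\mu_{k-1}a-\tfrac12A(a)\epsilon_k^y.$$

Both theorems therefore hold with the resulting $J=\langle\mathbb E\mathcal J_k\rangle$, and with $-\langle\mathbb E[(\mu_k^-)^\top F_k^\top s_k]\rangle$ added to $b$.

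In this example $F=O(\beta^{-2})$, while $s_k,w_k,\mu_k^-$ are $O(\beta)$ in $L^2$. So $b$ and $J$ change by $O(1)$, whereas their leading terms have order $\beta^2$. The conclusions of Section 5.1 are unchanged.

## 6. Conclusion

For periodic motion, observable relative poses and small Gaussian noise, we have found the limiting behaviour of the second-order multirobot filter without landmarks. Its mixed Hessian block generically accelerates the estimated formation. With the original transport, it causes breakdown at a computable time whenever $J$ has a negative eigenvalue. Right-invariant transport alone does not remove the acceleration. Combined with a Hessian on the relative poses, it removes both effects over $O(1/\sigma)$ steps.

These results concern the second-order approximation with isotropic sensors, and make no claim about the exact Mortensen estimator. Theorem 3 does not decide whether loss of positive definiteness or a large correction occurs first. Other connections, anisotropic sensors and numerical evaluation at finite noise levels remain for future work.
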